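# Integrality gap lower bounds for the robust facility leasing problem

Claude

*Autonomous unpublished manuscript*

**Abstract** We ask how far the primal–dual 3-approximation algorithm for the robust facility leasing problem (RFLE) can be improved by methods based on its linear program relaxation. For the uncapacitated facility location problem, the corresponding relaxation has integrality gap exactly 1.463…. We show that leasing makes the relaxation strictly weaker. When the number of lease types is unrestricted, its gap is at least 20/13 > 1.538, even if there are no outliers, the metric is a line, and all clients are at one point. As a consequence, the lower bound on the integrality gap of priority line cover rises from 3/2 to 20/13. We then refine the instance so that, for every outlier number, the bound survives guessing any fixed number of the most expensive facilities and applying any fixed number of Sherali–Adams rounds. These are unconditional lower bounds for relaxations, not hardness results.

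**Keywords** Facility leasing problem · Robust · Integrality gap · Priority line cover

## 1 Introduction

In the uncapacitated facility location problem (UFLP), facilities and clients lie in a metric space, and we minimize the cost of the opened facilities plus the distances from the clients to them. Shmoys et al. [15] give the first constant approximation ratio, and later improvements lead to the ratio 1.488 of Li [10]. Guha and Khuller [6] prove a lower bound of $\alpha_*=1.463\ldots$, the root of $\alpha=1+2e^{-\alpha}$. Building on recent rounding results for $k$-median, Hajiaghayi et al. [7] show that the standard relaxation has integrality gap exactly $\alpha_*$. They also round any fractional solution with opening cost $F^*$ and serving cost $C^*$ to a solution of cost at most $F^*+(1+2/e)C^*$.

In the robust facility location problem (RFLP), up to $q$ clients may be left unserved. Its relaxation has an unbounded gap. Charikar et al. [3] overcome this by guessing the most expensive facility of an optimal solution, and obtain the ratio 3. Luo [11] guesses two facilities and obtains a ratio below 1.52.

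In the facility leasing problem (FLE), introduced by Anthony and Gupta [1], clients arrive over time and facilities are leased for limited durations. Nagarajan and Williamson [13] give a primal–dual 3-approximation algorithm. Han et al. [8] add outliers, which gives the robust facility leasing problem (RFLE). They obtain the ratio 3 by combining the primal–dual method with one guess. To our knowledge, the only lower bound stated for the gap of the FLE is the value $\alpha_*$ inherited from the UFLP. One may therefore hope that better rounding, with enough guessing, brings the RFLE down to the ratios known without leasing.

The closest earlier work concerns priority line cover (PLC), a covering problem on a path that we define in Sect. 2. Chakrabarty et al. [2] show that its integrality gap lies between 3/2 and 2. Their lower bound is a translation of the tree augmentation example of Cheriyan et al. [4], and we know of no later improvement. Examples for the PLC do not automatically give examples for the FLE. A segment has a fixed position, whereas a lease can be moved to any start time at the same price.

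In this work, we prove that the gap of the FLE is at least 20/13. Our fractional solution has negligible serving cost. Hence no rounding can guarantee a cost of $\gamma_fF^*+\gamma_cC^*$ with $\gamma_f<20/13$, however large the constant $\gamma_c$ is. The same instance shows that the bound 3/2 for the PLC is not tight. For the RFLE, we show that the bound 20/13 remains after any fixed number of guesses and Sherali–Adams rounds.

Our starting point is the chain-like example of [2,4]. We replace the chain by a binary tree of blocks, and the block of Sect. 3.1 is the new ingredient. Several other devices are borrowed. Nested time scales appear in Meyerson's lower bounds for parking permits [12]. Shrinking distances with growing client multiplicities appear in Fotakis's lower bound for online facility location [5]. Könemann et al. [9] use a recursive tree of gadgets for the gap of prize-collecting Steiner forest.

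The paper is organized as follows. Section 2 gives the definitions and the relaxation. Section 3 presents the basic instance and its analysis. Section 4 refines it to withstand guessing and lifting. Section 5 discusses what remains open.

## 2 Preliminaries

We use the notation of [8]. An instance of the RFLE has facility locations $F$, a set $D$ of $n$ clients, time periods $\{1,\ldots,T\}$, and an outlier number $q<n$. Each client arrives in one period. We write $(j,t)$ for client $j$ arriving in period $t$, and $\mathcal D$ for the set of these pairs. Several clients or facility locations may occupy the same point.

There are $K$ lease types with integer lengths $l_1,\ldots,l_K$. A facility is a triple $(i,k,s)$ consisting of a location, a type and a start period. It costs $f_i^k$ and is open during $I_s^k=[s,s+l_k)$. Let $\mathcal F$ be the set of facilities. We say that a facility *meets* a set of periods if it is open in at least one of them. Facility $(i,k,s)$ can serve $(j,t)$ if $t\in I_s^k$, at a cost equal to the distance $c_{ij}$. At least $n-q$ clients must be served, and we minimize the sum of leasing and serving costs. The FLE is the case $q=0$.

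The linear program relaxation is

$$
\begin{aligned}
\min\quad&\sum_{(i,k,s)\in\mathcal F}f_i^ky_{iks}+\sum_{(j,t)\in\mathcal D}\ \sum_{(i,k,s):\,t\in I_s^k}c_{ij}x_{iks,jt}\\
\text{s.t.}\quad&\sum_{(i,k,s):\,t\in I_s^k}x_{iks,jt}+z_{jt}\ge1,&&\forall (j,t)\in\mathcal D,\\
&x_{iks,jt}\le y_{iks},&&\forall (i,k,s)\in\mathcal F,\ (j,t)\in\mathcal D,\\
&\sum_{(j,t)\in\mathcal D}z_{jt}\le q,\\
&0\le x_{iks,jt},\,y_{iks},\,z_{jt}\le1.
\end{aligned}\tag{1}
$$

The variables $y$, $x$ and $z$ describe leasing, serving and rejection, respectively. Let $LP$ be the optimal value of (1), and let $OPT$ be its optimal value over binary variables. The integrality gap of a class of instances is the supremum of $OPT/LP$.

In the PLC, we are given a path whose edges have demands, and segments (subpaths) with supplies and costs. A segment covers an edge if it contains the edge and its supply is at least the edge's demand. We seek a cheapest set of segments covering all edges. The canonical relaxation gives nonnegative values to the segments and requires a total value of at least 1 on the segments covering each edge. Its gap is at most 2 [2, Theorem 3]. We use this fact only for the upper bound in Corollary 5.

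## 3 A basic instance with gap approaching 20/13

We construct the instance in Sect. 3.1 and give a fractional solution in Sect. 3.2. In Sect. 3.3, we bound the cost of every integer solution.

### 3.1 Our main instance

The instance is a binary tree of time intervals, called blocks. In each block, leasing two facilities makes the clients of both children almost free to serve. Omitting one of the two saves its price. The neglected child must then lease four facilities instead of two, each at half that price, so nothing is gained. In contrast, a fractional solution needs only 13/10 facilities in each block other than the root.

Fix integers $d\ge1$ and $q\ge0$. For $h=1,\ldots,d$, define

$$
N=65d\,2^d,\qquad \sigma_h=N^{d-h},\qquad w_h=2^{1-h},\qquad T=13\sigma_1,\qquad \Lambda=40T(q+5d).
$$

**Instance 1**

**Step 1 (Constructing the blocks).** A *block of depth $h$* is an interval of $13\sigma_h$ periods. It is divided into consecutive *slots* $0,1,\ldots,12$ of $\sigma_h$ periods each. The interval $\{1,\ldots,T\}$ is the only block of depth 1, called the root. A block of depth $h<d$ has two children of depth $h+1$. They occupy the first $13\sigma_{h+1}$ periods of its slots 3 and 9. There are thus $2^{h-1}$ blocks of depth $h$.

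**Step 2 (Constructing the facilities).** For each $h=1,\ldots,d$, create a location $a_h$ of *rank* $2h+2$ and a location $b_h$ of rank $2h-1$. A location of rank $\rho$ is placed at the point $\Lambda^{-\rho}$ of the real line. There are $K=2d$ lease types, one belonging to each location.

- The type of $a_h$ has length $4\sigma_h$ and costs $w_h$ at $a_h$.
- The type of $b_h$ has length $13\sigma_h$ and costs $w_h$ at $b_h$.
- Every other combination of a location and a type costs $5d$.

All start periods are allowed.

**Step 3 (Constructing the clients).** In every block of depth $h$, slots $2,6,10$ are *strict* and have rank $2h$. Slots $0,4,8,12$ are *lenient* and have rank $2h-1$. In each period of a slot of rank $\rho$, exactly $q+5d\Lambda^{\rho-1}$ clients arrive. All clients are at the point 0, and the outlier number is $q$.

Since children lie in slots 3 and 9, each period belongs to at most one strict or lenient slot. We call a location, and the facilities at it, *admissible* for such a period if its rank is at least the rank of the slot. Comparing ranks gives the following property, where $a_0$ is to be ignored.

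**(P)** For a strict slot of depth $h$, the admissible locations are $a_{h-1}$, $a_h$, and all $a_{h'},b_{h'}$ with $h'>h$. For a lenient slot of depth $h$, they are the same locations together with $b_h$.

Serving all clients of a period of rank $\rho$ from admissible locations costs at most

$$
(q+5d\Lambda^{\rho-1})\Lambda^{-\rho}\le\frac{q+5d}{\Lambda}=\frac1{40T}.\tag{2}
$$

### 3.2 The analysis of the fractional solution

**Lemma 1** *For Instance 1, program (1) has a feasible solution with $z=0$, leasing cost $F^*=\frac{13}{10}d+\frac{39}{20}$ and serving cost $C^*\le\frac1{20}$. It uses only facilities of cost at most 1.*

*Proof* Every facility we use has the type belonging to its location. In a block of depth $h\ge2$, give the value $y=1/10$ to the facility at $b_h$ that is open exactly during the block. Give the following values to six facilities at $a_h$.

| Open during slots | 0–3 | 2–5 | 3–6 | 6–9 | 7–10 | 9–12 |
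|---|---|---|---|---|---|---|
| Value of $y$ | 3/10 | 1/10 | 2/10 | 2/10 | 1/10 | 3/10 |

In the root, use the same seven facilities with all values multiplied by $5/2$. All other $y$-variables are zero. Before this multiplication, the total value open at $a_h$ in the relevant slots is as follows.

| Slot | 0 | 2 | 3 | 4 | 6 | 8 | 9 | 10 | 12 |
|---|---|---|---|---|---|---|---|---|---|
| Content | lenient | strict | child | lenient | strict | lenient | child | strict | lenient |
| Value at $a_h$ | 3/10 | 4/10 | 6/10 | 3/10 | 4/10 | 3/10 | 6/10 | 4/10 | 3/10 |

Set $x_{iks,jt}=y_{iks}$ if $(i,k,s)$ is open and admissible in period $t$. Set all other $x$-variables and all $z$-variables to zero.

Consider a period $t$ in a strict or lenient slot of a block $B$ of depth $h$. The facilities of positive value that are open at $t$ belong to $B$ or to its ancestors. By (P), the only admissible ones among those of the ancestors are the parent's facilities at $a_{h-1}$.

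If $h\ge2$, block $B$ itself provides an admissible value of $4/10$. In a lenient slot, this consists of $3/10$ at $a_h$ and $1/10$ at $b_h$. The parent provides $6/10$ if $h\ge3$, and $3/2$ if $h=2$. If $h=1$, the root provides $\frac52\cdot\frac4{10}=1$.

Thus the $x$-variables of every client sum to a number in $[1,2]$. The solution is feasible, and (2) gives $C^*\le 2T\cdot\frac1{40T}=\frac1{20}$.

The seven values of a non-root block sum to $13/10$, and $2^{h-1}w_h=1$. Therefore

$$
F^*=\frac52\cdot\frac{13}{10}+(d-1)\frac{13}{10}=\frac{13}{10}d+\frac{39}{20}.\qquad\square
$$

### 3.3 The analysis of the integrality gap

We call a feasible integer solution *cheap* if its total cost is less than $5d$. A cheap solution that serves every client exists. Indeed, in each block of depth $h$ we may lease $a_h$ with its own type at the beginning of slots $0,4,8,12$. By (2), the total cost is at most $4d+1/40$.

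**Lemma 2** *A cheap solution leases fewer than $5d\,2^{d-1}$ facilities, each with the type belonging to its location. It has an open admissible facility in every period of every strict or lenient slot.*

*Proof* A facility of any other type costs $5d$, and every facility costs at least $w_d=2^{1-d}$. This proves the first statement.

In a period of rank $\rho$, at least $5d\Lambda^{\rho-1}$ clients are served. If no admissible facility is open, each of them is served at a distance of at least $\Lambda^{-(\rho-1)}$. The serving cost is then at least $5d$, a contradiction. □

Fix a cheap solution. We call a block of depth $h$ *sheltered* if a leased facility at $a_{h-1}$ meets it, and *exposed* otherwise. The root is exposed. For a block $B$ of depth $h$, we define three numbers.

- $n_B$ is the number of leased facilities at $a_h$ or $b_h$ that meet $B$.
- $s_B$ is the number of sheltered children of $B$, which is zero if $h=d$.
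- $e_B$ is 1 if $B$ is exposed and 0 otherwise.

The following lemma is the main step. It makes no assumption on the start periods of the facilities.

**Lemma 3** *Every block $B$ satisfies $n_B\ge s_B+2e_B$.*

*Proof* Let $h$ be the depth of $B$. We consider two cases.

- **Case 1** Block $B$ is sheltered. Each sheltered child is met by a leased facility at $a_h$, and this facility also meets $B$. It has length $4\sigma_h$, while five full slots lie between the two children. No such facility meets both children, so $n_B\ge s_B$.

- **Case 2** Block $B$ is exposed. Since $s_B\le2$, it suffices to show $n_B\ge4$. Call a leased facility *deep* if its location is $a_{h'}$ or $b_{h'}$ with $h'>h$.

  **Claim** *There is a period $t_0$ in slot 0 of $B$ such that no deep facility is open in any of the periods $t_u=t_0+u\sigma_h$, $u=0,\ldots,12$.*

  *Proof of Claim.* If $h=d$, there are no deep facilities. Otherwise, each has length at most $13\sigma_h/N$. By Lemma 2, the number of periods in which some deep facility is open is less than
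  $$
  5d\,2^{d-1}\cdot\frac{13\sigma_h}{N}=\frac{\sigma_h}{2}.
  $$
  Each such period rules out at most one of the $\sigma_h$ choices of $t_0$. This proves the claim.

  Period $t_u$ lies in slot $u$. Since $B$ is exposed, no leased facility at $a_{h-1}$ is open at $t_u$. By Lemma 2, (P) and the claim, a leased facility at $a_h$ is open in each of the periods $t_2,t_6,t_{10}$. These periods are at least $4\sigma_h$ apart, so an interval $[s,s+4\sigma_h)$ contains at most one of them. Hence at least three leased facilities at $a_h$ meet $B$.

  If a leased facility at $b_h$ meets $B$, we already have $n_B\ge4$. Otherwise, the same argument applies to the lenient periods $t_0,t_4,t_8,t_{12}$ and gives four leased facilities at $a_h$. Again $n_B\ge4$.

The two cases prove the lemma. □

We can now prove the main result of this section.

**Theorem 4** *For all integers $d\ge1$ and $q\ge0$, Instance 1 satisfies*

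$$
OPT\ge2d\qquad\text{and}\qquad LP\le\frac{13}{10}d+2.
$$

*In particular, with an unrestricted number of lease types, the integrality gap of (1) is at least $20/13$ for FLE instances on a line with all clients at one point. Moreover, for any constants $\gamma_f<20/13$ and $\gamma_c\ge0$, some such instance has a fractional solution with $OPT>\gamma_fF^*+\gamma_cC^*$.*

*Proof* The bound on $LP$ follows from Lemma 1. Fix an optimal solution, which is cheap. Let $\pi_h$ be the fraction of the blocks of depth $h$ that are sheltered. We have $\pi_1=0$, and we set $\pi_{d+1}=0$.

Two distinct blocks of depth $h\ge2$ lie in slots 3 and 9 of their lowest common ancestor. They are therefore separated by at least $5\sigma_{h-1}>13\sigma_h$ periods, and no leased facility at $a_h$ or $b_h$ meets both. By Lemma 3, the leasing cost at these two locations is at least

$$
w_h\sum_{B\text{ of depth }h}n_B\ \ge\ 2^{1-h}\Big(2^h\pi_{h+1}+2\cdot2^{h-1}(1-\pi_h)\Big)=2+2\pi_{h+1}-2\pi_h.
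$$

Summing over $h=1,\ldots,d$, we obtain

$$
OPT\ge2d+2\pi_{d+1}-2\pi_1=2d.
$$

For the remaining statements, take $q=0$ and let $d\to\infty$ in Lemma 1. Then $F^*/d\to13/10$ and $C^*/d\to0$. □

The prohibitive price $5d$ is only a convenience. Suppose the type belonging to location $i$ has length $l$ and cost $w$. We may instead set $f_i^k=w\lceil l_k/l\rceil$, which is nondecreasing and subadditive in the length. Any facility can then be replaced, at no greater cost, by consecutive facilities of the location's own type. So Theorem 4 also holds for these prices.

**Corollary 5** *The integrality gap of the canonical relaxation of the PLC is at least $20/13$. The integrality gap of (1) over FLE instances with all clients at one point lies in $[20/13,\,2]$.*

*Proof* Take an FLE instance with all clients at one point. Let $\delta_1<\cdots<\delta_m$ be the distinct distances from this point to the facility locations, and let $n_t$ be the number of clients in period $t$. We construct a PLC instance as follows.

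- For each $t$ with $n_t>0$, in increasing order, append edges $e_{t,1},\ldots,e_{t,m}$ to the path. Edge $e_{t,u}$ has demand $m+1-u$.
- A facility $(i,k,s)$ at distance $\delta_v$ becomes a segment of supply $m+1-v$ and cost $f_i^k$. It contains all edges $e_{t,u}$ with $t\in I_s^k$, and is discarded if there are none.
- Each edge $e_{t,u}$ with $u<m$ gets a one-edge segment of supply $m$ and cost $n_t(\delta_{u+1}-\delta_u)$.

Fix $y$, and let $Y_{t,u}$ be the total value of the facilities open at $t$ within distance $\delta_u$. These are exactly the facilities whose segments cover $e_{t,u}$. In both problems, $y$ extends to a feasible solution if and only if $Y_{t,m}\ge1$ whenever $n_t>0$. Assigning each client to the nearest facilities first, the minimum serving cost of period $t$ is

$$
n_t\delta_1+\sum_{u<m}n_t(\delta_{u+1}-\delta_u)\max\{1-Y_{t,u},0\}.
$$

The sum is also the minimum cost of the one-edge segments of period $t$. Both minima are attained integrally when $y$ is binary. Hence the PLC instance has integer optimum $OPT-n\delta_1$ and fractional optimum $LP-n\delta_1$.

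Since $n\delta_1\ge0$, the ratio of these two optima is at least $OPT/LP$. Theorem 4 now gives both lower bounds. By [2, Theorem 3], we have $OPT-n\delta_1\le2(LP-n\delta_1)$, which gives $OPT\le2LP$. □

## 4 A refined instance against guessing and lifting

With outliers, algorithms do not use (1) directly. We therefore consider a stronger bound, with parameters $g\ge1$ and $r\ge0$.

Given an instance $\mathcal{IN}$, let $G$ consist of the $g$ most expensive facilities of an optimal solution, with ties broken arbitrarily. Let $f(G)$ be their total cost. Form $\mathcal{IN}'$ by making the facilities of $G$ free and deleting every other facility that costs more than the cheapest member of $G$.

We then apply $r$ rounds of the Sherali–Adams hierarchy [14] to program (1) for $\mathcal{IN}'$. That is, we multiply each inequality by every product of at most $r$ factors of the form $v$ or $1-v$, where $v$ is a variable. We reduce the result using $v^2=v$ and replace each monomial by a variable. Let $SA_r(\mathcal{IN}')$ be the optimal value, and define

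$$
LB_{g,r}=f(G)+SA_r(\mathcal{IN}').
$$

We have $LB_{g,r}\le OPT$, and $LB_{g,r}$ is nondecreasing in $r$. The analysis in [8] rests on $LB_{1,0}$.

A single guess can already lose a factor of 2, for the familiar reason that makes the robust relaxation weak (cf. [3]). Take one period and two unit-cost facilities at distance 1, with $u$ clients at each and $q=u-1$. Then $OPT=2$ and $LB_{1,0}\le1+1/u$. This example is solved by enumerating two facilities. The following instance withstands any fixed number of guesses. Fix integers $d,g,r\ge1$ and $q\ge0$.

**Instance 2**

**Step 1 (Repeating the clients).** Start from Instance 1 and extend the time horizon to $2gT$ periods. For $u=0,\ldots,g-1$, place a copy of its clients in the *window* $\{2uT+1,\ldots,(2u+1)T\}$. The outlier number remains $q$.

**Step 2 (Repeating the locations).** Replace each facility location by $M=(d+1)r$ identical locations at the same point, called its *twins*.

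**Lemma 6** *Instance 2 satisfies $OPT\ge2dg$. Every optimal solution leases at least $g$ facilities of cost 1 and no facility of greater cost.*

*Proof* Fix an optimal solution. All leasing costs are positive, so each leased facility meets a window. All lease lengths are at most $T$, so none meets two windows. The solution thus splits into $g$ parts, one for each window.

Each part costs less than $5d$. Otherwise, we could replace it by the cheap solution of Sect. 3.3, which rejects no client. In particular, no facility of cost $5d$ is leased, and all remaining facilities cost at most 1.

Now consider one part. Identify twins, and move every start period that precedes the window to the first period of the window. The result is a cheap solution of Instance 1 of no greater cost. By Theorem 4, the part costs at least $2d$. By Lemma 3 applied to the root, it contains a facility at a twin of $a_1$ or $b_1$, and this facility costs $w_1=1$. □

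The next lemma uses the standard observation that fixing a few variables has little effect when the fractional value is spread over many twins.

**Lemma 7** *For Instance 2 and every choice of $G$,*

$$
SA_r(\mathcal{IN}')\le\Big(1+\frac1d\Big)\,g\,\Big(\frac{13}{10}d+2\Big).
$$

*Proof* Place the solution of Lemma 1 in each window, and denote its $y$-values by $\hat y$. By Lemmas 1 and 6, no twin of a facility with $\hat y>0$ is deleted in $\mathcal{IN}'$.

We define a random binary vector $V=(x,y,z)$. For each facility with $\hat y>0$, set the $y$-variable of each of its $M$ twins to 1 independently with probability $\hat y/(M-r)$. Set $x_{iks,jt}=y_{iks}$ if $(i,k,s)$ is open and admissible in period $t$. All other coordinates are zero. Since $M/(M-r)=1+1/d$, Lemma 1 shows that the expected cost of $V$ is at most the stated bound.

Let $E$ be an event of positive probability that fixes at most $r$ coordinates of $V$. We show that $\mathbb E[V\mid E]$ is feasible for (1). Every outcome of $V$ satisfies all constraints except possibly the covering constraints in the first line of (1).

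Each coordinate of $V$ is either identically zero or equal to one of the independent variables. Thus $E$ fixes at most $r$ of these variables and leaves the distribution of the others unchanged. For each facility with $\hat y>0$, at least $M-r$ twins are not fixed, and their conditional expectations sum to at least $\hat y$. The covering constraints now follow from the proof of Lemma 1.

Give each monomial its expectation under $V$. A product of at most $r$ factors $v$ or $1-v$ is the indicator of an event $E$ that fixes at most $r$ coordinates, or is identically zero. If $\Pr(E)=0$, the corresponding lifted inequality has slack zero. Otherwise, its slack is $\Pr(E)$ times the slack of the original inequality at $\mathbb E[V\mid E]$, which is nonnegative. So these values are feasible after $r$ rounds, and their cost is the expected cost of $V$. □

**Theorem 8** *For all integers $q\ge0$, $g\ge1$ and $r\ge0$, and every $\varepsilon>0$, there is an RFLE instance with outlier number $q$ such that*

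$$
OPT\ge\Big(\frac{20}{13}-\varepsilon\Big)LB_{g,r}
$$

*for every optimal solution and every choice of its $g$ most expensive facilities. The instance lies on a line, all its clients are at one point, and its number of lease types depends only on $\varepsilon$.*

*Proof* By monotonicity in $r$, we may assume $r\ge1$ and use Instance 2. Lemma 6 gives $f(G)=g$. Together with Lemma 7, this yields

$$
LB_{g,r}\le g+\Big(1+\frac1d\Big)g\Big(\frac{13}{10}d+2\Big)\le g\Big(\frac{13}{10}d+7\Big).
$$

Since $OPT\ge2dg$, we obtain

$$
OPT\ge\frac{20d}{13d+70}\,LB_{g,r}.
$$

It remains to choose $d$ large enough in terms of $\varepsilon$. The instance has $2d$ lease types. □

## 5 Discussions

We have shown that the ratio 3 for the RFLE cannot be brought below 20/13 by an analysis that compares the solution with relaxation (1), even after a fixed number of guesses and Sherali–Adams rounds. Such an analysis can match neither the ratio 1.463… for the UFLP nor the ratio 1.52 for the RFLP. The obstruction comes from leasing alone, since our fractional solutions reject no client.

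We do not claim that 20/13 is the exact gap. For the FLE with all clients at one point, Corollary 5 leaves the interval $[20/13,2]$. Our instances also use more lease types as their ratio approaches 20/13, and it would be interesting to determine the gap for a small fixed $K$.

Finally, our results do not show that the FLE is harder to approximate than the UFLP. The PLC has an exact dynamic program [2, Theorem 5], which solves our instances with $q=0$ through the reduction in Corollary 5. It remains open whether such a dynamic program over time can be combined with facility location rounding to obtain a ratio below 20/13 in general metrics.

## References

1. Anthony, B.M., Gupta, A.: Infrastructure leasing problems. In: Proceedings of IPCO, pp. 424–438 (2007)
2. Chakrabarty, D., Grant, E., Könemann, J.: On column-restricted and priority covering integer programs. In: Proceedings of IPCO (2010). Theorem numbers refer to arXiv:1003.1507
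3. Charikar, M., Khuller, S., Mount, D.M., Narasimhan, G.: Algorithms for facility location problems with outliers. In: Proceedings of SODA, pp. 642–651 (2001)
4. Cheriyan, J., Karloff, H., Khandekar, R., Könemann, J.: On the integrality ratio for tree augmentation. Oper. Res. Lett. **36**, 399–401 (2008)
5. Fotakis, D.: On the competitive ratio for online facility location. Algorithmica **50**, 1–57 (2008)
6. Guha, S., Khuller, S.: Greedy strikes back: improved facility location algorithms. J. Algorithms **31**, 228–248 (1999)
7. Hajiaghayi, M., Mahdian, M., Mirrokni, V.: Metric facility location at the approximation threshold. arXiv:2611.35229 (2026)
8. Han, L., Xu, D., Li, M., Zhang, D.: Approximation algorithms for the robust facility leasing problem. Optim. Lett. **12**, 625–637 (2018)
9. Könemann, J., Olver, N., Pashkovich, K., Ravi, R., Swamy, C., Vygen, J.: On the integrality gap of the prize-collecting Steiner forest LP. arXiv:1706.06565 (2017)
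10. Li, S.: A 1.488 approximation algorithm for the uncapacitated facility location problem. Inf. Comput. **222**, 45–58 (2013)
11. Luo, H.: Exact-quota facility location: a transfer framework and three approximation guarantees. arXiv:2611.18262 (2026)
12. Meyerson, A.: The parking permit problem. In: Proceedings of FOCS (2005)
13. Nagarajan, C., Williamson, D.P.: Offline and online facility leasing. Discrete Optim. **10**, 361–370 (2013)
14. Sherali, H.D., Adams, W.P.: A hierarchy of relaxations between the continuous and convex hull representations for zero-one programming problems. SIAM J. Discrete Math. **3**, 411–430 (1990)
15. Shmoys, D.B., Tardos, É., Aardal, K.I.: Approximation algorithms for facility location problems. In: Proceedings of STOC, pp. 265–274 (1997)
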